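# A Short Proof that the Loss-Tuned Lasso Is Not a Consistent Selector under Orthonormal Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Leng, Lin and Wahba showed that the Lasso, tuned to minimize its true squared prediction loss, is not a consistent variable selector in Gaussian linear regression with an orthonormal design. We prove their theorem with one differentiation and one symmetry argument. Suppose that d₁ of the d coefficients are nonzero, where 1 ≤ d₁ < d. The right model can be selected only if the least squares error of largest magnitude belongs to one of these d₁ coefficients, and this has probability d₁/d. The bound holds for every sample size and noise level, whatever the values of the nonzero coefficients. As a supplement, we find the best such bound in the same setting. It never exceeds 1/4.

**Keywords:** consistent model selection, Lars, Lasso, soft thresholding, variable selection

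## 1 Introduction

The Lasso of Tibshirani (1996) shrinks regression coefficients and sets some of them to zero. A single tuning parameter governs both effects, as it does for the Lars and the Forward Stagewise regression (Efron, Hastie, Johnstone & Tibshirani 2004). This note concerns the variables selected when that parameter takes the value that is best for prediction.

We work with the model

$$\mathbf y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),\quad \sigma>0,$$

where $X$ is a fixed $n\times d$ matrix of full column rank. The first $d_1\ge1$ components of $\beta$ are nonzero and the other $d_2=d-d_1\ge1$ are zero. An estimate *selects the right model* if its support is $\{1,\dots,d_1\}$. The case $\beta=0$ must be excluded, since the empty model is then both correct and free of loss.

Theorem 4.1 of Leng, Lin & Wahba (2004) states that, when $X^TX=I_d$, the Lasso with the smallest squared loss selects the right model with probability less than a constant $C<1$ depending only on $\sigma^2$ and $d_1$. Meinshausen & Bühlmann (2006, Proposition 1) gave an asymptotic counterpart for a random design with one important variable and a growing number of superfluous ones. Both arguments improve the fit by lowering the penalty, and that idea underlies our proof too. Flynn, Hurvich & Simonoff (2017) proved, for orthonormal designs, that superfluous variables increase the optimal loss with positive probability. They compare the best threshold for the important variables alone with the largest superfluous least squares coefficient, and a similar comparison appears in (4.2) below.

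The proof of Leng, Lin & Wahba orders the superfluous coefficients, restricts the errors to a region on which the important coefficients keep their signs, and bounds the difference of the losses at two thresholds. We replace these steps by the vanishing of a derivative at a minimum. No ordering, sign restriction or second threshold is needed, and the final probability follows from symmetry.

The shorter argument also delivers the full uniformity in their statement. The probability of the region used in their report tends to zero as the nonzero coefficients tend to zero, so the constant obtained there depends on those coefficients. The bound $d_1/d$ does not.

Section 2 fixes notation, and Section 3 illustrates the method with two predictors. Section 4 proves the theorem, using only Section 2. Section 5 determines the best constant, and Section 6 discusses the scope of the results.

## 2 The Lasso and its squared loss

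For $\gamma\ge0$, the Lasso estimate $\hat\beta(\gamma)$ minimizes

$$\tfrac12\|\mathbf y-Xb\|^2+\gamma\sum_{j=1}^d|b_j|.$$

Let $z$ be the least squares estimate, and write $\delta=z-\beta$ and $s_j=\operatorname{sign}(z_j)$. Then $\delta\sim N(0,\sigma^2(X^TX)^{-1})$.

When $X^TX=I_d$, the objective equals $\sum_j\{\frac12(b_j-z_j)^2+\gamma|b_j|\}$ up to an additive constant. Minimizing each term gives the soft thresholding rule (Donoho & Johnstone 1994, Tibshirani 1996)

$$\hat\beta_j(\gamma)=s_j(|z_j|-\gamma)^+,\qquad j=1,\dots,d,\tag{2.1}$$

where $x^+=\max(x,0)$.

As in Leng, Lin & Wahba (2004), tuning for prediction accuracy means minimizing the squared loss

$$SL(\gamma)=\|X\hat\beta(\gamma)-X\beta\|^2 .$$

Let $E$ be the event that *at least one* minimizer of $SL$ selects the right model. An upper bound on $\Pr(E)$ then applies however ties are broken.

## 3 A simple example

We first recover the two dimensional example of Leng, Lin & Wahba. Let $\beta=(\beta_1,0)^T$ with $\beta_1>0$, and let the columns of $X$ have unit length and inner product $\rho\in(-1,1)$. For two such predictors the Lasso path is still the curve (2.1), after a change of parameter (Tibshirani 1996).

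Put $u=s_1\delta_1-\gamma$ and $v=(|\delta_2|-\gamma)^+$. For $\gamma<|z_1|$,

$$SL(\gamma)=u^2+2\rho s_1s_2uv+v^2 .$$

The right model corresponds to $|\delta_2|\le\gamma<|z_1|$, and $|\delta_2|>0$ almost surely. At such a $\gamma$, each one-sided derivative of $SL$ is either $-2u$ or $-2(1+\rho s_1s_2)u$. Both have the sign of $-u$, so a minimum requires $u=0$, that is, $\hat\beta(\gamma)=\beta$. This forces $s_1=1$ and $\delta_1=\gamma\ge|\delta_2|$. Conversely, if $\delta_1\ge|\delta_2|$, then $\gamma=\delta_1$ gives $\hat\beta(\gamma)=\beta$.

Since $\delta_1$ and $\delta_2$ have equal variances, $\delta_1+\delta_2$ and $\delta_1-\delta_2$ are independent. Hence $\Pr(E)=\Pr(\delta_1\ge|\delta_2|)=1/4$.

## 4 Orthonormal designs in any dimension

**Theorem 4.1.** *Suppose that $X^TX=I_d$ and that $\beta$ has $d_1\ge1$ nonzero and $d_2\ge1$ zero components. Then*

$$\Pr(E)\le \frac{d_1}{d}\le\frac{d_1}{d_1+1}.$$

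*In particular, the Lasso tuned for prediction accuracy selects the right model with probability less than a constant $C<1$ that depends only on $d_1$.*

*Proof.* Let $M=\max_{k>d_1}|\delta_k|$, which is positive almost surely, and let $m=\min_{j\le d_1}|z_j|$. By (2.1), the right model is selected exactly when $M\le\gamma<m$. Also by (2.1), for $0\le\gamma<m$,

$$SL(\gamma)=\sum_{j\le d_1}(\gamma-s_j\delta_j)^2+\sum_{k>d_1}\{(|\delta_k|-\gamma)^+\}^2.\tag{4.1}$$

The function $(x^+)^2$ has derivative $2x^+$ everywhere, so the second sum has derivative zero at every $\gamma\ge M$, including $\gamma=M$. A minimizer $\hat\gamma\in[M,m)$ of $SL$ is therefore a stationary point of the first sum, and

$$M\le\hat\gamma=\frac1{d_1}\sum_{j\le d_1}s_j\delta_j\le\max_{j\le d_1}|\delta_j|.\tag{4.2}$$

Thus, on $E$, the largest of $|\delta_1|,\dots,|\delta_d|$ is among the first $d_1$. These variables are independent with a common continuous distribution, so this has probability $d_1/d$. □

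Leng, Lin & Wahba follow their theorem with three extensions, which we now check.

If $X^TX=nI_d$, apply the theorem to $X/\sqrt n$ and $\sqrt n\,\beta$. The path of fitted values and the selected models are unchanged.

For orthonormal designs, the Lars and the Forward Stagewise regression with infinitesimal steps have the same path as the Lasso (Efron et al. 2004). The theorem therefore covers both when the loss is minimized over the whole path.

Finally, suppose that the Lars is tuned only over its completed steps, so that $\gamma\in\{0,|z_1|,\dots,|z_d|\}$. For this discrete problem we compare adjacent steps, as Leng, Lin & Wahba do. The right model requires $\gamma=M<m$. If $M'$ is the next candidate below $M$, then almost surely (4.1) and optimality give

$$0\ge\frac{SL(M)-SL(M')}{M-M'}=(d_1-1)M+(d_1+1)M'-2\sum_{j\le d_1}s_j\delta_j .$$

For $d_1\ge2$ this implies $|\delta_d|\le4\max_{j\le d_1}|\delta_j|$, an event whose probability is less than one and depends only on $d_1$. For $d_1=1$ it implies $s_1\delta_1\ge0$. In that case also $s_1=\operatorname{sign}(\beta_1)$, since otherwise the empty model has smaller loss, so the probability is at most $1/2$.

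## 5 The best constant

The proof of Theorem 4.1 is complete, but the last inequality in (4.2) gives something away. Keeping the average leads to the optimal bound.

In this section only, we use the inequality of Slepian (1962) in the following form. If $(W_1,\dots,W_r)$ is a centered Gaussian vector, possibly singular, with $\operatorname{Cov}(W_i,W_j)\le0$ for $i\ne j$, then for all real $c_1,\dots,c_r$,

$$\Pr(W_j>c_j\text{ for all }j)\le\prod_j\Pr(W_j>c_j).\tag{5.1}$$

**Theorem 5.1.** *Under the assumptions of Theorem 4.1, let $Z_0,\dots,Z_{d_2}$ be independent standard normal variables, and put*

$$q=\Pr\Big(Z_0\ge\sqrt{d_1}\max_{1\le k\le d_2}|Z_k|\Big).$$

*Then $\Pr(E)\le q\le1/4$. For fixed $d_1$ and $d_2$, we have $\Pr(E)\to q$ as $\min_{j\le d_1}|\beta_j|/\sigma\to\infty$.*

*Proof.* By scaling, take $\sigma=1$. Throughout, $j$ ranges over $1,\dots,d_1$. For each fixed $e\in\{-1,1\}^{d_1}$, define

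$$T^e=\frac1{d_1}\sum_je_j\delta_j,\qquad W^e_j=e_j\delta_j-T^e .$$

These are the mean and the residuals of a standard normal sample independent of $M$. Hence $T^e$, $W^e$ and $M$ are independent, and $\Pr(T^e\ge M)=q$. Distinct residuals have covariance $-1/d_1$, and each is distributed as $W\sim N(0,1-1/d_1)$.

On $E$, take $e=(s_1,\dots,s_{d_1})$. By (4.2),

$$M\le T^e<|z_j|=e_j\beta_j+e_j\delta_j,$$

so $W_j^e>-e_j\beta_j$ for all $j$. A union bound over $e$, followed by (5.1), gives

$$\Pr(E)\le q\sum_e\prod_j\Pr(W>-e_j\beta_j)=q\prod_j\{\Pr(W>-\beta_j)+\Pr(W>\beta_j)\}=q .$$

Each factor in braces equals one because $W$ is symmetric and has no atom at $\beta_j\ne0$. Moreover, $q\le\Pr(Z_0\ge|Z_1|)=1/4$.

For the limit, fix $e_j=\operatorname{sign}(\beta_j)$, and suppose that $T^e\ge M$ and $\min_j|\beta_j|>2\|\delta\|$. Then $s_j=e_j$ for all $j$, and $M\le T^e\le\|\delta\|<m$. By (4.1), $T^e$ minimizes $SL$ on $[0,m)$, with $SL(T^e)\le\|\delta\|^2$. Any $\gamma\ge m$ sets an important coefficient to zero and has loss at least $\min_j\beta_j^2>\|\delta\|^2$. So $E$ occurs, and

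$$\Pr(E)\ge q-\Pr\big(2\|\delta\|\ge\min_j|\beta_j|\big)\longrightarrow q. \qquad\square$$

For $d_1=1$, symmetry gives $q=1/(2d)$, in agreement with Lemma 3.1 of Leng, Lin & Wahba (2004).

## 6 Discussion

Equation (4.2) explains the inconsistency. Admitting a superfluous variable costs nothing to first order, so a loss-minimizing threshold that selects the right model is determined by the important variables alone. It is then an average of their signed errors, and no increase in signal strength makes such an average reliably exceed the other errors. Normality plays little part in this: the proof of Theorem 4.1 works whenever $\delta$ has an exchangeable density.

Like the original theorem, our results concern the minimizer of the true loss. We make no claim about cross validation or other estimates of that loss, or about correlated designs with more than two predictors. Other tuning rules can make the Lasso a consistent selector under suitable conditions; see Meinshausen & Bühlmann (2006).
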